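# The −4.77 dB limit of blind beamforming for memoryless sources in arbitrary finite-power interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind beamformer estimates the directional vector of a source from the data instead of taking it from an array model. We determine how weak the source may be when its distribution is known, the snapshots are i.i.d., and the interference is only assumed to have finite power and to be independent of the source. Strength is measured by the output signal to interference-plus-noise ratio (SINR) of the ideal informed beamformer.

Below an SINR of 1/3, or −4.77 dB, no source distribution is identifiable: some interference makes infinitely many directions explain the data exactly. Every uniformly used rectangular QAM constellation attains this limit: at any fixed higher SINR, only finitely many directions remain.

For these constellations, with $m$ sensors, $T$ snapshots, roughly whitened data and a rough nominal vector, we also find the minimax squared angular error of the best of at most three candidates. Its order is $m/T$ above 0 dB, $(m/T)^{1/2}$ down to −3.01 dB and $(m/T)^{1/3}$ down to −4.77 dB. The estimator is an exhaustive search.

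Finally, for a constant-modulus source of uniform phase, we give a least-squares beamformer that outperforms the informed sample beamformer at high SINR and large $T$. It needs a starting filter above 0 dB and a fourth-moment bound on the interference.

## 1 Introduction

The subject of this paper is the range of validity of blind beamforming. In the narrow-band model, one snapshot from an array of $m$ sensors is

$$x=a\,s+v\in\mathbb C^m, \tag{1}$$

where $s$ is the unit-power signal of interest, $a$ is its directional vector, and $v$ collects the other emitters and the noise. A spatial filter $f$ is judged by its interference-plus-noise to signal ratio, the inverse of the SINR:

$$\mathrm{INSR}(f)=\frac{E|f^*v|^2}{|f^*a|^2}.$$

With $R_x=E\,xx^*$, the best filter is the minimum variance distortionless response (MVDR) filter $R_x^{-1}a$. Its INSR is

$$\nu=\nu(a)=\frac1{a^*R_x^{-1}a}-1. \tag{2}$$

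Cardoso and Souloumiac [1] proposed to replace $a$ in this filter by a blind estimate, which makes calibration unnecessary. In their simulations the blind beamformer even did better than one informed of the true $a$. The advantage disappeared in harder configurations, and the accuracy of identification depended strongly on the source distribution. They left these observations without a theory.

The two beamformers also rest on very different hypotheses. The informed one needs only that $v$ be uncorrelated with $s$. The blind one of [1], like most of its successors, needs $v$ to consist of finitely many independent point sources and Gaussian noise. Diffuse clutter, impulsive noise and coordinated jammers do not have this form. We therefore ask how strong a source must be for its direction to be found when nothing is assumed about $v$ beyond independence and finite power.

The best threshold that any source distribution can have is $\nu=3$, and the usual QAM constellations have it. For them, the worst-case picture is as follows, under the conditions of section 4.

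| Informed SINR | Candidates needed near a nominal vector | Squared angular error |
|---|---|---|
| above 0 dB | 1 | $m/T$ |
| between −3.01 and 0 dB | 2 | $(m/T)^{1/2}$ |
| between −4.77 and −3.01 dB | 3 | $(m/T)^{1/3}$ |
| below −4.77 dB | a continuum | does not tend to 0 |

The first three rows have a simple reading. An interferer with $k-1$ times the power of the source can send $k-1$ imitations of it from nearby directions. One would expect this progression to continue. We show that it stops: any power above that of three imitations pays for infinitely many.

These limits concern information carried by the distribution of one snapshot. Pilots, spreading codes and other temporal structure are outside the model.

Section 2 defines identifiability and lists the assumptions. Section 3 establishes the limit. Section 4 treats finite samples and reviews related approaches. Section 5 returns to the comparison of blind and informed beamformers. The longer proofs are in the appendices.

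## 2 Blind estimation of a directional vector

### 2.1 Identifiability in unknown interference

Fix the law of $s$. A vector $a\ne0$ is *compatible* with a given law of $x$ if that law can be written as in (1) with some $v$ independent of $s$. Since $R_x$ is given, (2) assigns an INSR to each compatible vector.

Uniqueness cannot be expected, because several emitters may use the same modulation. As in [1], the aim is a finite set of candidates, among which one chooses by other means.

**Definition.** The *identifiability limit* $\nu_c$ of a source is the supremum of the $\nu_0>0$ with the following property: for every $m$ and every law of $x$ with finite invertible $R_x$, the compatible vectors with $\nu(a)\le\nu_0$ lie on finitely many complex lines. If there is no such $\nu_0$, we set $\nu_c=0$.

### 2.2 Notation and assumptions

We write $z\cdot x=\mathrm{Re}(z^*x)$. The characteristic functions of the source and the snapshot are

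$$F(t)=E\,e^{i\,t\cdot s}\quad(t\in\mathbb C),\qquad \Phi(z)=E\,e^{i\,z\cdot x}\quad(z\in\mathbb C^m).$$

By independence,

$$\Phi(z)=F(a^*z)\,E\,e^{i\,z\cdot v}. \tag{3}$$

Let $t_0$ be the smallest modulus of a zero of $F$, with $t_0=\infty$ if there is none.

A *PAM variable* is real, centered and uniform on $M\ge2$ equally spaced points. A *QAM source* is either a PAM variable or a complex variable whose real and imaginary parts are independent PAM variables. This includes BPSK and QPSK.

Throughout, we assume:

**H0:** $Es=0$ and $E|s|^2=1$. The vector $v$ is independent of $s$, $E|v|^2<\infty$, and $R_x$ is invertible.

For estimation we also use:

**H1:** The snapshots $x(1),\dots,x(T)$ are independent copies of $x$.

**H2:** $\frac12I\preceq R_x\preceq2I$.

### 2.3 The role of second-order information

An invertible linear transformation of $x$ preserves compatibility and $\nu$. Thus H2 only says that the data have been whitened within a factor of two.

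We measure the error of an estimate $\hat a$ by the angle $\theta$ between the complex lines spanned by $R_x^{-1/2}\hat a$ and $R_x^{-1/2}a$. Under H2 it is comparable to the ordinary angle. Since $1+\mathrm{INSR}(f)=f^*R_xf/|f^*a|^2$, we have

$$\mathrm{INSR}(R_x^{-1}\hat a)=\nu+(1+\nu)\tan^2\theta. \tag{4}$$

## 3 The identifiability limit

### 3.1 Bounds for all sources

**Theorem 1.** There is an absolute constant $C_0$ such that every zero-mean, unit-power source satisfies

$$\frac2{t_0^2}\ \le\ \nu_c\ \le\ \min\Big\{3,\ \frac{C_0}{t_0^2}\Big\}. \tag{5}$$

More precisely, let $\nu_0$ exceed the right-hand side and let $m\ge2$. Then some law of $x$ has infinitely many pairwise non-proportional compatible vectors with $\nu<\nu_0$. If all moments of $s$ are finite, such compatible vectors can be made to fill an open ball.

The proof is in appendix A. Up to absolute constants, the limit of a source is thus set by the first zero of its characteristic function. Non-Gaussianity alone is not enough: exponential and Laplace sources have $\nu_c=0$.

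The interference constructed in the proof is the sum of a jammer in the nominal direction, independent noise on the other sensors, and rare impulses. It is a total-variation limit of mixtures of finitely many independent point sources. So the classical model also admits no guarantee beyond (5) that is uniform in the number and the laws of the interferers.

### 3.2 The power needed to imitate a constellation

If $e$ is the sum of $k$ independent copies of a PAM variable, its characteristic function has a $k$-fold zero at each zero of the PAM characteristic function. For $k\le3$, no variable achieves this with less power, even approximately.

**Proposition 1.** Consider a PAM variable of variance $\sigma^2$, and let $Z$ be the set of real zeros of its characteristic function. Let $k\in\{1,2,3\}$ and $\nu_1<k$. There are a finite set $Z_0\subset Z$ and $\eta>0$ such that the characteristic function $\varphi$ of every real variable $e$ with $Ee^2\le\nu_1\sigma^2$ satisfies

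$$\max_{t\in Z_0}\ \max_{0\le l<k}|\varphi^{(l)}(t)|\ge\eta.$$

### 3.3 QAM sources attain the bound

By (3), a compatible vector $b$ forces $\Phi(z)=0$ wherever $F(b^*z)=0$. The next proposition says that $k$ vectors near the true one cannot all pass this test.

**Proposition 2.** Let $s$ be a QAM source, $k\in\{1,2,3\}$ and $\nu_0<k$. There are $\rho,r_0,c_0>0$, depending only on the constellation and on $\nu_0$, with the following property.

Assume H0, H2 and $\nu\le\nu_0$. Let $b_1,\dots,b_k$ lie within $2\rho$ of $a$, and let the $k+1$ vectors $a,b_1,\dots,b_k$ be at mutual distances at least $\delta>0$. Then for some $i$ and some $z$ with $|z|\le r_0$,

$$F(b_i^*z)=0\qquad\text{and}\qquad|\Phi(z)|\ge c_0\,\delta^k.$$

Both propositions are proved in appendix B.

**Theorem 2.** Every QAM source has $\nu_c=3$. For $\nu_0<3$, at most $C^m$ compatible vectors have $\nu\le\nu_0$, where $C$ depends only on the constellation and on $\nu_0$.

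*Proof.* Whiten the data, so that all compatible vectors lie in the unit ball. By Proposition 2 with $k=3$, a compatible vector with $\nu\le\nu_0$ has at most two others within distance $2\rho$. Covering the unit ball by balls of radius $\rho$ gives the count, and hence $\nu_c\ge3$. Theorem 1 gives $\nu_c\le3$. □

## 4 Blind identification from finitely many snapshots

### 4.1 A zero-matching estimator

Fix $\nu_0<k\le3$, a failure probability $\beta$, and the constants of Proposition 2. Suppose first that a nominal vector $a_0$ with $|a-a_0|\le\rho$ is available. This tolerance does not shrink with $m$ or $T$. Set

$$\varepsilon=12\,r_0\,\beta^{-1}\sqrt{m/T},\qquad \delta=(3\varepsilon/c_0)^{1/k}.$$

**Step 1.** Form the sample characteristic function $\hat\Phi(z)=T^{-1}\sum_ne^{i\,z\cdot x(n)}$.

**Step 2.** Retain each $b$ with $|b-a_0|\le\rho$ for which $|\hat\Phi(z)|\le\varepsilon$ whenever $|z|\le r_0$ and $F(b^*z)=0$.

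**Step 3.** Select retained vectors one by one, each at distance at least $\delta$ from the earlier ones. Stop when $k$ are selected or no further choice is possible.

Without a nominal vector, run these steps for every $a_0$ in a $\rho$-net of the ball of radius $\sqrt2$. Step 2 is an exhaustive search, and we make no claim about its computational cost.

### 4.2 Optimal rates

**Theorem 3.** Fix $k\in\{1,2,3\}$, $k-1<\nu_0<k$ and $\beta\in(0,1)$. Consider the models satisfying H0–H2 and $\nu\le\nu_0$.

(a) Let $s$ be a QAM source. There is a constant $C$, depending only on the constellation, $\nu_0$ and $\beta$, such that the following holds for $T\ge Cm$ and $|a-a_0|\le\rho$. With probability at least $1-\beta$, one of the at most $k$ selected vectors has

$$\theta^2\le C\,(m/T)^{1/k}.$$

Without a nominal vector, the same holds with at most $C^m$ vectors.

(b) Let $s$ be any bounded source, and let $\rho>0$ and $N\ge1$. There is $c>0$, independent of $m$ and $T$, such that the following holds for $T\ge m\ge2$ and $a_0=(k^{-1/2},0,\dots,0)$. For every estimator returning at most $N^m$ vectors, there is a model with $|a-a_0|\le\rho$ in which, with probability at least $1-\beta$, all of them have

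$$\theta^2\ge c\,(m/T)^{1/k}.$$

The proof is in appendix C. In each of the three ranges, no bounded modulation has a better rate than QAM.

The number $k$ of candidates is also necessary. Take independent copies $s_1,\dots,s_k$ of the source, white Gaussian noise $y$, and small distinct $u_i\in\mathbb C^{m-1}$. Then $x=(k^{-1/2}\sum s_i,\ y+\sum u_is_i)$ has $k$ compatible vectors near $a_0$, each with $\nu\le k-1$.

Part (a) does not need stationary interference. Its proof applies unchanged to i.i.d. symbols and any fixed sequence $v(1),\dots,v(T)$, whose empirical distribution then serves as the law of $v$.

### 4.3 Related approaches

For finitely many independent non-Gaussian sources, identifiability is classical and involves no SINR threshold [2, 3]; see [4] for a recent extension. Finite-sample guarantees are known without noise [5] and in Gaussian noise [6, 7], and [7] addresses SINR-optimal demixing directly. Independent component extraction [8] allows an unstructured background of rank $m-1$, which is our case $\nu=0$. Characteristic functions are used in [6, 9] through their logarithms, hence away from their zeros. We know of no earlier sharp identifiability limit for unrestricted interference.

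For a discrete source, (1) is a mixture of translates of an unknown law. Such mixtures have been identified under a symmetry assumption [10]. The slowing of rates when components merge is familiar from parametric mixtures [11].

Imitation by a jammer is the mechanism behind the 0 dB threshold of the Gaussian arbitrarily varying channel [12]. With list size $L$, the critical power ratio there is $L$, for every $L$ [13]. In our problem the progression ends at 3.

Several tools are borrowed. The zero conditions of Proposition 1 are those of dither theory, where the power optimality of rectangular and triangular dither is the continuous counterpart of the cases $k=1,2$ [14, 15]. Appendix A uses the Beurling–Pollard method of spectral synthesis [16, 17], and the representation of a quotient of characteristic functions by a signed Lévy measure, as in [18].

## 5 Application to beamforming

### 5.1 The cost in output SINR

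By (4), the rates of Theorem 3 are those of the excess INSR of the filter $R_x^{-1}\hat a$.

Below 0 dB, no other way of forming a filter avoids this cost. The models of Theorem 1 all have the same $R_x$, so their optimal filters are distinct. For $k=2,3$, appendix C shows that the lower bound of Theorem 3 applies to the excess INSR of arbitrary filters.

Above 0 dB one can do better than $R_x^{-1}\hat a$, because the errors in $\hat a$ and in the sample covariance can cancel. Such a cancellation was suspected in [1]. We now establish it for an explicit estimator and for the source law used in the beamforming experiments there.

### 5.2 An explicit constant-modulus beamformer

Let $s$ be uniform on the unit circle, so that $F(t)=J_0(|t|)$, with $J_0,J_1$ the Bessel functions. Given a starting filter $f_0$, put $y=f_0^*x$ and $G(u)=J_1(|u|)\,u/|u|$.

**Step 1.** On $T$ snapshots, find the first positive zero $\hat t$ of $t\mapsto\sum_nJ_0(t\,|y(n)|)$.

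**Step 2.** On $T$ further snapshots, let $\hat f$ minimize $\sum_n|f^*x(n)-G(\hat t\,y(n))|^2$.

Step 2 is an iteration of the least-squares constant modulus algorithm [19], with $G$ in place of $u/|u|$. At the exact value of $\hat t$, this choice makes the population solution proportional to the MVDR filter for every interference.

**Theorem 4.** Let $s$ be uniform on the unit circle. Assume H0, i.i.d. snapshots, and $E|w^*v|^4\le K(E|w^*v|^2)^2$ for all $w$. Let $\mathrm{INSR}(f_0)=\nu_0\le\bar\nu<1$. There is a constant $C$, depending only on $K$, $\bar\nu$ and $\beta$, such that for $T\ge Cm$, with probability at least $1-\beta$,

$$\mathrm{INSR}(\hat f)\le\nu+C\,\nu_0\,m/T.$$

The proof is in appendix D. A second pass on fresh data, started from $\hat f$, gives with probability at least $1-2\beta$

$$\mathrm{INSR}-\nu\le C\Big(\nu+\frac mT\Big)\frac mT. \tag{6}$$

For large $T$ this is a relative loss of order $m/T$. That is the order which Reed, Mallett and Brennan [20] obtain with a known $a$ and signal-free Gaussian training data.

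Compare the informed filter $\hat R_x^{-1}a$, whose behavior is well known [21]. Take $R_x=I$, let $f=a/|a|^2$, and let $v_\perp$ be the component of $x$ orthogonal to $a$. Up to scale, the informed filter is $f+d$, where $-d$ is the sample regression coefficient of $f^*x$ on $v_\perp$. Its excess INSR is $|d|^2$. By the central limit theorem, $T|d|^2$ converges in law to the squared norm of a centered Gaussian vector, with mean

$$E\big[\,|v_\perp|^2(1+|f^*v|^2)\,\big]\ge m-1.$$

For large $T$, the ratio of the blind excess (6) to the informed excess is therefore at most of order $\nu$. The signal itself acts as noise in the informed regression, while Step 2 removes it from the residual. Theorem 4 concerns this estimator and not the JADE algorithm of [1]; for the asymptotics of prewhitened separation algorithms, see [22].

## Conclusion

In arbitrary independent interference of finite power, no memoryless source is identifiable below −4.77 dB. QAM sources are identifiable down to that level, up to finitely many alternatives, and their optimal estimation rate changes at 0 dB and at −3.01 dB.

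Three questions remain open here. We have not determined the behavior exactly at the thresholds. The estimator of section 4 is not computationally efficient. For the uniform-phase source, our arguments give only $1\le\nu_c\le3$.

## Appendix A: Proof of Theorem 1

### A.1 The lower bound

Let $\nu_0<2/t_0^2$ and $R_x=I$. Let $a,a'$ be compatible, with INSR at most $\nu_0$. Suppose $|a-a'|$ is smaller than a suitable constant depending on $\nu_0$ and $t_0$. Then every filter $g$ near $a/|a|^2$ has INSR below $2/t_0^2$ for both vectors.

For complex $t$ with $|t|\,|g^*a|\le t_0$, we then have

$$\mathrm{Re}\,E\,e^{i(tg)\cdot v}\ge1-\tfrac12|t|^2E|g^*v|^2>0.$$

By (3), the smallest modulus of a zero of $t\mapsto\Phi(tg)$ is $t_0/|g^*a|$. It is equally $t_0/|g^*a'|$. Thus $|g^*a|=|g^*a'|$ on an open set of $g$, so $aa^*=a'a'^*$. Compactness of the unit ball now shows that there are finitely many lines.

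### A.2 A jammer whose spectrum avoids the zeros

Let $\mathcal L$ be the space of real functions, on $\mathbb C$ or on $\mathbb C^m$, with

$$\|h\|=\int(1+|u|)^2|h(u)|\,du<\infty.$$

It is a Banach algebra under convolution. Write $\hat h(t)=\int e^{i\,t\cdot u}h(u)\,du$, and call the support of $\hat h$ the *spectrum* of $h$.

Let $Z\subset\mathbb C$ be the zero set of $F$, which is closed and symmetric. Let $\mathcal I\subset\mathcal L$ consist of the functions on $\mathbb C$ whose spectrum is compact and disjoint from $Z$.

**Lemma.** If $\nu_0$ exceeds the right-hand side of (5), then $\mathcal I$ contains a probability density of second moment less than $\nu_0$.

*Proof.* Fix an even Schwartz density $\phi_1$ with $\phi_1(0)>0$ and spectrum in the open unit disc. Let $C_0$ be its second moment. If $\nu_0>C_0/t_0^2$, a dilate of $\phi_1$ does the job.

Now let $\nu_0>3$. Let $\phi$ be a narrow dilate of $\phi_1$, and let $p_0$ be the density with transform $F^3\hat\phi$. Choose $\phi$ so narrow that $p=p_0*\phi$ has second moment less than $\nu_0$.

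*Approximation.* We show that $p_0$ lies in the closure of $\mathcal I$. By the Hahn–Banach theorem, it suffices to prove $\int Hp_0=0$ whenever $H$ is measurable, $|H(u)|\le(1+|u|)^2$, and $H$ annihilates $\mathcal I$.

The Fourier transform of such an $H$ is supported in $Z$. Put $H_\delta(u)=H(u)\phi_1(\delta u)/\phi_1(0)$ for $\delta\le1$. Its spectrum lies in the closed $\delta$-neighborhood $Z_\delta$ of $Z$. Since $\mathbb C$ has real dimension two, $\|H_\delta\|_{L^2}\le C\delta^{-3}$.

The function $F$ is 1-Lipschitz, so $|F|^3\le\delta^3$ on $Z_\delta$. Also $F=0$ on $Z$. Plancherel's theorem gives

$$\Big|\int H_\delta\,p_0\Big|\le C\,\delta^{-3}\,\delta^3\,\|\hat\phi\|_{L^2(Z_\delta\setminus Z)}.$$

As $\delta\to0$, the sets $Z_\delta\setminus Z$ decrease to the empty set, so the right side tends to 0. The left side tends to $|\int Hp_0|$ by dominated convergence.

*Positivity.* Take a Schwartz function $\vartheta$ with $\hat\vartheta=1$ on the spectrum of $\phi$. Put $\vartheta^+(u)=\sup_{|w|\le1}|\vartheta(u+w)|$. Let $\phi_2\in\mathcal I$ be a wide dilate of $\phi_1$. A suitable multiple $\omega$ of $\phi_2*\vartheta^+$ then belongs to $\mathcal I$ and satisfies $\omega\ge|\vartheta|$.

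Given $g_0\in\mathcal I$, set

$$g=g_0*\phi,\qquad b=g+|g-p|*\omega\in\mathcal I.$$

Since $g-p=(g-p)*\vartheta$, we have $|g-p|*\omega\ge|g-p|$, and hence $b\ge p\ge0$. Moreover,

$$\|b-p\|\le(1+\|\omega\|)\,\|\phi\|\,\|g_0-p_0\|.$$

Here $\omega$ does not depend on $g_0$, so $\|b-p\|$ can be made arbitrarily small. Normalizing $b$ proves the lemma. □

### A.3 Moving the directional vector

Take $a=(1,0,\dots,0)$, and let $B=b\otimes\phi_1\otimes\dots\otimes\phi_1$, with $b$ the density of the lemma. The spectrum $\mathcal K$ of $B$ is compact and symmetric, and contains 0. On it, $F(a^*z)\ne0$. Write $P_{a'}$ for the law of $a's$.

We use Wiener's lemma for $\mathcal L$ [17]: if $p\in\mathcal L$ and $\hat p$ has no zero on a compact symmetric set, then $\hat p\hat h=1$ on that set for some $h\in\mathcal L$. Apply it to $P_a$ convolved with a Gaussian, and absorb the Gaussian into $h$. This gives $h\in\mathcal L$ with $\hat h(z)F(a^*z)=1$ on $\mathcal K$.

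Put $\kappa=h*(P_{a'}-P_a)$. As $a'\to a$, we have $\|\kappa\|\to0$. Indeed, translation is continuous in $\mathcal L$, and the translates of $h$ by $a's$ have norms at most $C(1+|s|)^2$, so dominated convergence applies.

For $a'$ near $a$, the series $\lambda_{a'}=\sum_{r\ge1}(-1)^{r-1}\kappa^{*r}/r$ therefore converges in $\mathcal L$, and $\|\lambda_{a'}\|\to0$. It satisfies

$$\hat\lambda_{a'}(0)=0,\qquad F(a'^*z)=F(a^*z)\,e^{\hat\lambda_{a'}(z)}\quad(z\in\mathcal K). \tag{7}$$

Choose pairwise non-proportional $a_n\to a$, converging so fast that $\Lambda=\sum_n|\lambda_{a_n}|$ has small norm. Each $\Lambda-\lambda_{a_n}$ is nonnegative, so it is the jump intensity of a compound Poisson vector. Let $v_n$ be the sum of this vector and an independent vector of density $B$. By (7), the characteristic function of $a_ns+v_n$ is

$$F(a_n^*z)\,\hat B(z)\,e^{\hat\Lambda(z)-\hat\Lambda(0)-\hat\lambda_{a_n}(z)}=F(a^*z)\,\hat B(z)\,e^{\hat\Lambda(z)-\hat\Lambda(0)}.$$

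This does not depend on $n$. Hence $a$ and all the $a_n$ are compatible with one law. That law has a density, so $R_x$ is invertible.

The compound Poisson vector of intensity $\Lambda$ has power at most $\|\Lambda\|+\|\Lambda\|^2$. Using the first coordinate as a filter gives $\nu(a)<\nu_0$ when $\|\Lambda\|$ is small. By (2), $\nu(a_n)<\nu_0$ for all large $n$.

Suppose now that all moments of $s$ are finite, so that $F$ is smooth. Let $\chi$ be a real, even, smooth cutoff, equal to 1 on $\mathcal K$ and compactly supported where $F(a^*z)\ne0$. Then (7) also holds for

$$\hat\lambda_{a'}=\chi\,\log\frac{F(a'^*z)}{F(a^*z)}.$$

Integration by parts gives $|\lambda_{a'}(u)|\le C|a'-a|(1+|u|)^{-2m-3}$. Taking for $\Lambda$ a small multiple of $(1+|u|)^{-2m-3}$ makes a whole ball of vectors $a'$ compatible. □

For the remark following Theorem 1, approximate the jump intensity by finitely many atoms, with convergence of second moments. Each atom is an independent Poisson point source, and each coordinate of $B$ is a point source. Convolution with the density $B$ turns weak convergence into convergence in total variation.

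## Appendix B: Proofs of the propositions

**Proof of Proposition 1.** Scale the PAM variable to have spacing 1. Then

$$\sigma^2=\frac{M^2-1}{12},\qquad Z=\{2\pi n/M:\ n\in\mathbb Z,\ M\nmid n\}.$$

If the statement fails, there are variables $e_n$ with $Ee_n^2\le\nu_1\sigma^2$ and $\varphi_n^{(l)}(t)\to0$ for all $t\in Z$ and $l<k$.

On the circle $\mathbb R/M\mathbb Z$, consider the three measures

$$A\mapsto E\big[e_n^l\,\mathbf 1\{e_n\bmod M\in A\}\big],\qquad l=0,1,2.$$

Along a subsequence they converge weakly to $\pi_0,\pi_1,\pi_2$, and $e_n$ converges in law to some $e$. By uniform integrability, $\pi_0$ and $\pi_1$ are the corresponding measures of $e$. By Fatou's lemma, $\pi_2$ dominates the corresponding measure of $e$. The mass of $\pi_2$ is at most $\nu_1\sigma^2$.

For $l<k$, the Fourier coefficients of $\pi_l$ vanish on $Z$. Hence $\pi_l$ is invariant under $u\mapsto u+1$.

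Let $d$ denote distance to $M\mathbb Z$. For real $w$, the numbers $d(w+n)$, $0\le n<M$, are the absolute values of $M$ points of spacing 1 whose mean lies in $[-\frac12,\frac12]$. Therefore

$$\sigma^2\le\frac1M\sum_nd(w+n)^2\le\sigma^2+\frac14,\qquad \min_nd(w+n)^2\le\frac14. \tag{8}$$

Let $\bar e(u)$ be the density of $\pi_1$ with respect to $\pi_0$. It is the conditional mean of $e$ given $e\equiv u$ modulo $M$. Let $q(u)$ be the density with respect to $\pi_0$ of the absolutely continuous part of $\pi_2$. It is at least the conditional variance.

Given $e\equiv u$, the variable $e$ lies in a lattice of step $M$. Let $p$ and $p+M$ be lattice points enclosing $\bar e(u)$. Since $(e-p)(e-p-M)\ge0$, the conditional variance is at least $(\bar e-p)(p+M-\bar e)$. As $M^2/4=3\sigma^2+\frac14$, this reads

$$q(u)\ge3\sigma^2+\tfrac14-d\big(u+\tfrac M2-\bar e(u)\big)^2\qquad\pi_0\text{-a.e.} \tag{9}$$

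- If $k=1$, the invariance of $\pi_0$ and (8) give $Ee^2\ge\int d(u)^2\,\pi_0(du)\ge\sigma^2$.
- If $k=2$, then $\bar e$ has period 1. Averaging (9) over the points $u+n$ and using (8) gives $\int q\,d\pi_0\ge2\sigma^2$.
- If $k=3$, then $q$ also has period 1. Applying (9) at the best point $u+n$ gives $q\ge3\sigma^2$ almost everywhere.

In each case $\pi_2$ has mass at least $k\sigma^2>\nu_1\sigma^2$, a contradiction. □

**Proof of Proposition 2.** Fix $\nu_1\in(\nu_0,k)$. Let $f$ be the MVDR filter with $f^*a=1$. By H2, $|f|^2\le8$ and $|a|^2\le2$.

Since $E|f^*v|^2\le\nu_0E|s|^2$, the same inequality holds for the real parts or for the imaginary parts, with the chosen part of $s$ nonzero. Replacing $(s,a,b_j)$ by $(-is,ia,ib_j)$ if necessary, we may assume that $\mathrm{Re}\,s$ is a PAM variable of variance $\sigma^2$ and that $E(f\cdot v)^2\le\nu_0\sigma^2$. Let $F_1$ be its characteristic function. Take $Z_0$ and $\eta$ from Proposition 1.

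*Reduction to one dimension.* Put $b_0=a$. Draw $g-f$ uniformly from a ball of small radius $\tau$ in the real span of the differences $b_i-b_j$, which has dimension at most 3. Each of the at most six events

$$|g\cdot(b_i-b_j)|<\tau\,|b_i-b_j|/10$$

has probability at most $0.15$. Choose $g$ outside all of them, and rescale it so that $g\cdot a=1$.

Then $g\cdot x=\mathrm{Re}\,s+e$, with $e$ independent of $\mathrm{Re}\,s$. Since $e=f\cdot v+(g-f)\cdot x$, we can fix $\tau$ so that $Ee^2\le\frac12(\nu_0+\nu_1)\sigma^2$. Below, constants may depend on $\tau$ and $Z_0$.

For small $\rho$, the numbers $\mu_i=1/(g\cdot b_i)$ satisfy

$$\mu_0=1,\qquad|\mu_i-1|\le C\rho,\qquad|\mu_i-\mu_j|\ge c\delta\quad(i\ne j).$$

For $t\in Z_0$ and $i\ge1$, the point $z=t\mu_ig$ satisfies $b_i\cdot z=t$, so $F(b_i^*z)=0$. Its norm is bounded by a constant $r_0$. Let $\varepsilon$ be the largest value of $|\Phi|$ at these points, and let $\varphi$ be the characteristic function of $e$.

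We have $\Phi(z)=F_1(t\mu_i)\varphi(t\mu_i)$. The zeros of $F_1$ are simple, so $|F_1(t\mu_i)|\ge c\delta$. Hence $|\varphi(t\mu_i)|\le C\varepsilon/\delta$.

*Merging the zeros.* For $l<k$, the divided difference of $\varphi$ at $t\mu_1,\dots,t\mu_{l+1}$ has modulus at most $C\varepsilon/\delta^k$. By the Hermite–Genocchi formula, it equals $E\varphi^{(l)}(t\xi_l)/l!$. Here $\xi_l$ is a random convex combination of $\mu_1,\dots,\mu_{l+1}$ whose law does not depend on $t$.

Take $\xi=\xi_{k-1}$ independent of $e$. The characteristic function $\tilde\varphi$ of $\xi e$ satisfies

$$\tilde\varphi^{(l)}(t)=E[\xi^l\varphi^{(l)}(t\xi)].$$

This differs from $E\varphi^{(l)}(t\xi_l)$ by at most $C\rho$. For $l=k-1$ we use only that $\varphi^{(l)}$ is bounded. For $l<k-1$ we use that it is also Lipschitz. Both facts follow from the bound on $Ee^2$, because $k\le3$. Thus

$$|\tilde\varphi^{(l)}(t)|\le C(\rho+\varepsilon/\delta^k)\qquad(t\in Z_0,\ l<k).$$

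Choose $\rho$ so that $E(\xi e)^2\le\nu_1\sigma^2$ and $C\rho\le\eta/2$. Proposition 1 then gives $\varepsilon\ge\eta\,\delta^k/(2C)$. □

## Appendix C: Proof of Theorem 3

**Part (a).** For a 1-Lipschitz real function $h$, the symmetrization and contraction inequalities [23] give

$$E\sup_{|z|\le r}\Big|\frac1T\sum_nh(z\cdot x(n))-Eh(z\cdot x)\Big|\le4r\sqrt{\frac{\operatorname{tr}R_x}T}. \tag{10}$$

Apply this to the sine and the cosine. By Markov's inequality, with probability at least $1-\beta$ we have $|\hat\Phi-\Phi|\le\varepsilon$ on the ball of radius $r_0$.

On this event, $a$ is retained in Step 2. Also, every retained $b$ has $|\Phi|\le2\varepsilon<c_0\delta^k$ at all its test points.

If Step 3 stops before selecting $k$ vectors, then $a$ is within $\delta$ of a selected vector, since otherwise it could be added. If it selects $k$ vectors, Proposition 2 forbids all of them to be at distance at least $\delta$ from $a$. Since $|a|^2\ge1/8$, one of them has $\theta\le C\delta$. The last assertion follows because the net can be chosen with at most $C^m$ points.

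**Part (b).** *Construction.* Let $\psi$ be the standard complex Gaussian density on $\mathbb C^{m-1}$. Under the *reference law*, $s_0,\dots,s_{k-1}$ are independent copies of $s$, and $y$ is independent of them with density $\psi$. All $L^p$ norms below refer to this law.

Fix $u\in\mathbb C^{m-1}$ with $|u|\le\delta$, where $\delta$ is now a small parameter. Define

$$(\Delta_jh)(y)=h(y)-h(y-us_j),\qquad q_0=\frac1\psi\sum_{l=0}^{k-1}\Delta_1\cdots\Delta_l\,\psi.$$

The term $l=0$ of the sum is $\psi$. The function $q_0$ involves only the component of $y$ along $u$, so the constants below do not depend on $m$.

The function $q_0$ has mean 1. It is a signed sum, with coefficients adding up to 1, of at most seven ratios

$$\frac{\psi(y-w)}{\psi(y)}=e^{2w\cdot y-|w|^2},$$

where each $w$ is a bounded multiple of $u$. Hence $\|q_0\|_8\le C$. Also $q_0>0$ when $|u^*y|$ is below a small constant, and this fails with probability at most $e^{-c/\delta^2}$. The normalized positive part $q$ of $q_0$ therefore satisfies $\|q-q_0\|_4\le C\delta^k$.

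Give $(s_1,\dots,s_{k-1},y)$ the density $q$ with respect to the reference law, and keep $s_0$ independent. Let $Q_u$ be the law of

$$x=\big(k^{-1/2}(s_0+\dots+s_{k-1}),\ y+us_0\big).$$

This is a model (1) with source $s_0$ and directional vector $a_u=(k^{-1/2},u)$.

*Distance between the laws.* Let $D$ be the density of $(s_0,\dots,s_{k-1},y+us_0)$ with respect to the reference law. Then $D=\psi^{-1}(1-\Delta_0)(q\psi)$. By a change of variable and the Cauchy–Schwarz inequality, replacing $q$ by $q_0$ changes $D$ by at most $C\|q-q_0\|_4$ in $L^2$. After this replacement it equals

$$\frac1\psi\sum_{l=0}^{k-1}\big(\Delta_1\cdots\Delta_l-\Delta_0\Delta_1\cdots\Delta_l\big)\psi.$$

The ratio $dQ_u/dQ_0$ is the conditional expectation of $D$ given $(\sum s_j,\,y)$. Terms that differ by a permutation of the $s_j$ have the same conditional expectation. So the sum telescopes, leaving

$$1-\frac{\Delta_0\cdots\Delta_{k-1}\psi}{\psi}.$$

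Writing the $k$-fold difference as an integral of $k$-th derivatives shows that the last term has $L^2$ norm at most $C\delta^k$. Therefore

$$\chi^2(Q_u\,\|\,Q_0)\le C\delta^{2k}. \tag{11}$$

Under $Q_0$ we have $R_x=I$, and fourth moments are bounded in every unit direction. By (11), $\|R_x-I\|\le C\delta^k$ under $Q_u$. Using the first coordinate as a filter gives $\nu\le k-1+C\delta^k$. For small $\delta$, all these models satisfy H2, $\nu\le\nu_0$ and $|a_u-a_0|\le\rho$.

*Conclusion.* Draw $u$ uniformly from the ball of radius $\delta=c_1(m/T)^{1/(2k)}$. Compare the joint law of $u$ and the data with the law in which the data come from $Q_0$, independently of $u$. By (11), the relative entropy is at most $m$ when $c_1$ is small.

Call it a success if some returned vector makes an ordinary angle at most $c_2\delta$ with $a_u$. For one vector, the successful $u$ form a set of diameter at most $Cc_2\delta$. Under the independent law, the success probability is thus

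$$p_0\le N^m(Cc_2)^{2(m-1)}\le e^{-2m/\beta}$$

for a small $c_2$ depending only on $N$ and $\beta$. By the data processing inequality, the true success probability $p$ satisfies $p\log(1/p_0)\le m+\log2$. Hence $p\le\beta$, and the same holds for some fixed $u$. □

For the claim in section 5.1, let $k\ge2$. By (4), a filter with excess INSR at most $\gamma^2$ lies within angle $C\gamma$ of $R_x^{-1}a_u$, and so within $C(\gamma+\delta^2)$ of $a_u$. Choosing $c_1$ small relative to $c_2$ transfers the lower bound to filters.

## Appendix D: Proof of Theorem 4

By equivariance we may take $R_x=I$ and $f_0^*a=1$. Then $y=s+e$, with $E|e|^2=\nu_0$ and $E|e|^4\le K\nu_0^2$. Also $\|w^*x\|_4\le C|w|$ for all $w$. Each probabilistic bound below holds outside an event of probability $\beta/4$.

**A Bessel inequality.** Let $j_0\approx2.405$ be the first zero of $J_0$. By the product formula, $J_0(j_0r)=(1-r^2)\Pi(r)$, where $\Pi$ decreases on $[0,2]$ and $\Pi(1)=j_0J_1(j_0)/2\approx0.62$. Hence

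$$J_0(j_0r)\ge\Pi(1)(1-r^2).$$

This also holds for $r\ge2$, where the right side is below $-1$. Consequently $h(t)=EJ_0(t|e|)$ is at least a constant $c>0$ on an interval $[0,j_0+\eta]$ depending only on $\bar\nu$.

**Step 1.** The function $\chi(t)=EJ_0(t|y|)$ equals $J_0(t)h(t)$. Its first zero is $j_0$, with $\chi'(j_0)\le-c$, and $|\chi''|\le2$.

The sample version $\hat\chi$ and its derivative are Lipschitz, with constants bounded by the sample means of $|y|$ and $|y|^2$. Chebyshev's inequality on a fixed grid therefore makes them uniformly close to $\chi$ and $\chi'$ on $[0,j_0+\eta]$ when $T\ge C$. It follows that $|\hat t-j_0|\le C|\hat\chi(j_0)|$.

The variable $J_0(j_0|y|)$ is centered and bounded in modulus by $j_0|e|$. Thus $|\hat t-j_0|\le C\sqrt{\nu_0/T}$.

**Step 2.** Fix $t=\hat t$. For $\omega$ uniform on the unit circle, $G(u)=E[\omega\sin(\omega\cdot u)]$. So $G$ is 1-Lipschitz and bounded by 1. Averaging this formula over $s$ gives the population least-squares solution

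$$b=E\big[x\,\overline{G(ty)}\big]=J_1(t)h(t)\,a+J_0(t)\,E\big[v\,\overline{G(te)}\big].$$

The coefficient of $a$ is at least $c$. The second term has norm at most $|J_0(t)|\le C\sqrt{\nu_0/T}$.

Since $G(ts)=J_1(t)s$, the variable $G(ty)-J_1(t)y$ is bounded in modulus by $C|e|$. Subtracting its $L^2$ projection on the linear forms in $x$ gives the residual $r=G(ty)-b^*x$. Hence $\|r\|_4\le C\sqrt{\nu_0}$. Now

$$\hat f-b=\hat R_x^{-1}\,\frac1T\sum_nx(n)\,\overline{r(n)}.$$

The average is centered, and its mean squared norm is $E[|x|^2|r|^2]/T\le C\nu_0m/T$.

It remains to bound $\hat R_x^{-1}$. For unit $w$, Hölder's inequality and the fourth-moment bound give $E|w^*x|\ge c$. Apply (10) to the absolute value, at $z=w$ and $z=iw$. For $T\ge Cm$, the sample mean of $|w^*x|$ is then bounded below uniformly in $w$, so $\hat R_x\succeq cI$.

Thus $\hat f$ is within $C\sqrt{\nu_0m/T}$ of a multiple of $a$ of norm at least $c$. Equation (4) finishes the proof. □

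The computation of $\chi$ also shows that the law of $x$ determines $|g^*a|$ for every filter $g$ with INSR below 1. The argument of A.1 then gives $\nu_c\ge1$ for this source.
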